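\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The step parameter of universal methods for variational inequalities as an error bound: Gaussian and general noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal mirror proximal method of Klimza, Gasnikov, Stonyakin and Alkousa selects its inverse step size $L_k$ from a balance equation. With an exact oracle on a set of diameter $D$, the observable number $2D^2L_k/k$ bounds the gap of the output. We ask by how much this number can understate the error when the oracle is noisy, and we answer up to absolute constants. For Gaussian noise in $\R^n$, the worst-case factor, in expectation, has order $\min\{\sqrt k,n^{1/4}\}$. The upper bound holds for every monotone operator, feasible set and covariance, and it is attained by the operator of a bilinear game with isotropic noise. For general noise the factor has order $\sqrt k$, already in the plane. One additional term in the balance equation removes the loss. The modified method has expected gap at most $5D^2\E L_k/k$ for every unbiased oracle, with no assumption on the variance or the smoothness. As consequences we obtain a universal H\"older rate with a sharper noise term and, for symmetric noise, a stopping rule that does not use the noise level.
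\end{abstract}

\noindent\textbf{Keywords:} Variational inequality; Universal method; Balance equation; Accuracy certificate; Stochastic oracle; Stopping rule.

\section{Introduction}

Monotone variational inequalities (VIs) give a common form to convex minimization, convex-concave saddle point problems and many equilibrium models \citep{FP03}. Their basic solvers are the extragradient method \citep{K76} and Mirror Prox \citep{N04}, whose stochastic version was analyzed by \citet{JNT11}. The step sizes of these methods depend on the smoothness of the operator and on the noise level.

Universal methods \citep{N15} learn the step size during the run. For VIs, \citet{S22} do this by a line search, and \citet{BL19} by accumulating the movement of the iterates. For convex minimization, \citet{R24} proposed a balance equation, which raises the inverse step size $L_k$ just enough to pay for the error of the last step. \citet{KGSA24} carried this rule over to VIs in their Universal Mirror Proximal method (UMP).

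The analysis of UMP passes through the inequality
\begin{equation}\label{eq:claim}
 \E\Gap(\widehat w_k)\le \frac{2D^2\,\E L_k}{k},
\end{equation}
where $\widehat w_k$ is the output after $k$ iterations and $D$ bounds the diameter of the feasible set. It appears there only as an intermediate step, but it makes a strong statement. Its right-hand side contains neither the smoothness nor the variance, so it says that the method measures its own error. However, the derivation takes the expectation for a fixed comparison point and maximizes afterwards. This bounds $\Gap(\E\widehat w_k)$, which may be far smaller than $\E\Gap(\widehat w_k)$; see \citet{ACW22} for this distinction.

The usual way to exchange the maximum and the expectation \citep{NJLS09} adds a term $\sigma D/\sqrt k$, where $\sigma^2$ bounds the variance. The closest work to ours is by \citet{CRSN26}. They note that some steps in the analysis of UMP appear to be incomplete, and they prove optimal universal rates for related balance equations. Their counterpart of \eqref{eq:claim}, relation (9) of their paper, contains the term $\sigma D/\sqrt k$. This is harmless for the rate. But $\sigma$ is unknown, so the bound can no longer be read from the run. The error can also be estimated by a separate validation step, which uses fresh samples and an auxiliary optimization problem \citep{MMW99,LNS12}.

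These results leave open whether \eqref{eq:claim} is true, at least with a larger constant. \emph{By how much can the step parameter of UMP understate its error?} To our knowledge this question has not been asked. We show that the answer depends on the dimension and on the shape of the noise.

\subsection{Contributions}
\begin{itemize}
\item We prove that, for Gaussian noise with any covariance, UMP satisfies \eqref{eq:claim} with $2+\min\{\sqrt k,8n^{1/4}\}$ in place of $2$. For noise with a random scale factor, the constant depends only on the law of that factor (Theorem~\ref{th:upper} and Lemma~\ref{lem:kappa}).
\item We add a margin $\theta$ to the balance equation. The constant is then at most $2+2/\sqrt\theta$ for every unbiased oracle, even with infinite variance (Theorem~\ref{th:upper}).
\item We show that the resulting order $\min\{\sqrt k,\theta^{-1/2},n^{1/4}\}$ is sharp in all three parameters at once (Theorem~\ref{th:lower}). In particular, \eqref{eq:claim} is false, and no absolute constant repairs it.
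\item For the method with a margin, we derive a universal rate in which $\sigma D/\sqrt k$ is replaced by a quantity that is never larger and can be arbitrarily smaller (Theorem~\ref{th:rate}). For symmetric noise we obtain a computable error bound that holds with high probability at all iterations simultaneously (Theorem~\ref{th:stop}).
\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:prelim} states the problem and the noise model. Sect.~\ref{sec:method} describes the method and proves the upper bounds. Sect.~\ref{sec:lower} contains the lower bounds, and Sect.~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean, and $|a|_+=\max\{a,0\}$. The set $Q\subset\R^n$ is convex and compact, its diameter is at most $D$, and $P$ is the projection onto it. The operator $g:Q\to\R^n$ is monotone, that is, $\ip{g(x)-g(y)}{x-y}\ge0$ on $Q$. We look for a point $x\in Q$ with a small value of
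\[
 \Gap(x)=\sup_{y\in Q}\ip{g(y)}{x-y}.
\]
For points $w_0,\dots,w_{k-1}\in Q$, put
\[
 \widehat w_k=\frac1k\sum_{t<k}w_t,\qquad
 \Res_k=\max_{y\in Q}\frac1k\sum_{t<k}\ip{g(w_t)}{w_t-y}.
\]
Monotonicity gives $\Gap(\widehat w_k)\le\Res_k$. The residual $\Res_k$ also bounds the duality gap in saddle point problems \citep{NOR10}. We prove upper bounds for $\Res_k$ and lower bounds for $\Gap(\widehat w_k)$, so all results apply to both.

\begin{assumption}[Unbiased oracle]\label{as:1}
A call at $x\in Q$ returns $g(x,\xi)$, where $\xi$ is a fresh independent sample. The map $g(\cdot,\cdot)$ is measurable, $\E g(x,\xi)=g(x)$, and $\sup_{x\in Q}\E\|g(x,\xi)\|<\infty$.
\end{assumption}

This assumption is in force throughout. The noise at $x$ is $\zeta(x)=g(x,\xi)-g(x)$, and its law may depend on $x$. We describe its shape by the least $\kappa\in[0,\infty]$ such that
\begin{equation}\label{eq:kappa}
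 \E f(\zeta(x))-f(0)\le\kappa\,\E|f(\zeta(x))|
\end{equation}
for all $x\in Q$ and all convex Lipschitz $f:\R^n\to\R$, with $\kappa=\infty$ if no finite constant works. This number does not change when the noise is rescaled. It is infinite for noise of constant length $\sigma>0$, as $f=\|\cdot\|-\sigma$ shows. The next lemma shows that it is finite when the length has an independent random factor.

\begin{lemma}\label{lem:kappa}
Let $\zeta(x)=\rho\,\omega$, where the nonconstant scalar $\rho\ge0$ and the vector $\omega$ are independent and integrable. Then \eqref{eq:kappa} holds at $x$ with the constant $2\E\rho/\E|\rho-\E\rho|$. If the noise is Gaussian at every point, with any covariance, then $\kappa\le16\sqrt{n/\pi}$.
\end{lemma}
\begin{proof}
We use the classical argument by which the star order of distributions implies the Lorenz order. The function $G(r)=\E f(r\omega)-f(0)$ is convex and $G(0)=0$, so $G(r)/r$ is nondecreasing for $r>0$. The function $s(r)=\mathbf 1\{r>\E\rho\}-\mathbb P(\rho>\E\rho)$ is nondecreasing too. It satisfies $|s|\le1$, $\E s(\rho)=0$ and $\E[\rho s(\rho)]=\frac12\E|\rho-\E\rho|$. Two nondecreasing functions are nonnegatively correlated under any law. Applying this under the law of $\rho$ reweighted by $\rho/\E\rho$, we get
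\[
 \E|f(\rho\omega)|\ge\E[s(\rho)f(\rho\omega)]=\E[s(\rho)G(\rho)]
 \ge\frac{\E[\rho s(\rho)]}{\E\rho}\,\E G(\rho).
\]
This is the first claim.

A centered Gaussian vector has this form, where $\rho$ has density $p(r)\propto r^{n-1}e^{-r^2/2}$ and $\E\rho\le\sqrt n$. To the right of the mode $\sqrt{n-1}$ we have $(-\ln p)''\le2$. Hence $1\ge(\max p)\int_0^\infty e^{-r^2}dr$, that is, $\max p\le2/\sqrt\pi$. Therefore $\E|\rho-\E\rho|\ge1/(4\max p)\ge\sqrt\pi/8$.
\end{proof}

\section{Universal proximal mirror method with a margin}\label{sec:method}

We study the family of methods in Algorithm~\ref{alg}. The denominator $\Delta_t\in[D^2,3D^2]$ may be any number computed from the run so far. The initial value $L_0$ is either a positive constant or $\|u_0\|$, provided that the latter is almost surely positive.

\begin{algorithm}[ht]
\caption{UMP with margin $\theta$.}\label{alg}
\textbf{Inputs:} $z_0\in Q$, $L_0>0$, diameter bound $D$, margin $\theta\in[0,1/2]$.
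\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State $u_t=g(z_t,\xi_t)$,\quad $w_t=P(z_t-u_t/L_t)$,
\State $v_t=g(w_t,\xi'_t)$,\quad $z_{t+1}=P(z_t-v_t/L_t)$,
\State $b_t=\ip{v_t}{w_t-z_{t+1}}-\frac{L_t}2\|z_t-z_{t+1}\|^2$,
\State $\beta_t=\big|b_t+\frac{\theta L_t}2\|w_t-z_{t+1}\|^2\big|_+$,\quad $L_{t+1}=L_t+2\beta_t/\Delta_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The stochastic UMP of \citet{KGSA24} is the case $\theta=0$, $\Delta_t=D^2+\|z_t-z_{t+1}\|^2$, $L_0=\|u_0\|$. Write
\[
 a_t=\|w_t-z_t\|,\quad d_t=\|w_t-z_{t+1}\|,\quad \zeta_t=u_t-g(z_t),\quad \zeta'_t=v_t-g(w_t).
\]
Apart from its initial value, Rule 1 of \citet{CRSN26} with diameter estimate $D$ is the case $\theta=0$, $\Delta_t=D^2+a_t^2+d_t^2$. The margin is a movement term of the kind used by \citet{BL19}.

For every member of the family, $L_t$ is nondecreasing and integrable, and for all $y\in Q$
\begin{equation}\label{eq:sums}
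 \sum_{t<k}\beta_t\le\frac32D^2L_k,\qquad
 \sum_{t<k}\frac{L_t}2\left(\|z_t-y\|^2-\|z_{t+1}-y\|^2\right)\le\frac12D^2L_k.
\end{equation}
The second bound follows by summation by parts. We also need two standard facts about one step. The vector $q_t=L_t(z_t-z_{t+1})-v_t$ is an outer normal to $Q$ at $z_{t+1}$. Expanding the squares gives
\begin{equation}\label{eq:id}
 \ip{v_t}{w_t-y}+\ip{q_t}{z_{t+1}-y}=b_t+\frac{L_t}2\left(\|z_t-y\|^2-\|z_{t+1}-y\|^2\right),
\end{equation}
where $\ip{q_t}{z_{t+1}-y}\ge0$ for $y\in Q$. Likewise, the optimality condition for $w_t$ gives $\ip{u_t}{w_t-z_{t+1}}\le\frac{L_t}2(\|z_t-z_{t+1}\|^2-a_t^2-d_t^2)$. Thus
\begin{equation}\label{eq:b}
 b_t\le\ip{v_t-u_t}{w_t-z_{t+1}}-\frac{L_t}2(a_t^2+d_t^2).
\end{equation}

\subsection{Analysis of the error bound}

Let $\E_t$ be the expectation conditional on everything that precedes the draw of $\xi'_t$. In particular, $z_t$, $w_t$ and $L_t$ are fixed under $\E_t$. Put
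\[
 e_t=z_{t+1}-\E_tz_{t+1},\qquad V_k=\sum_{t<k}L_t\,\E_t\|e_t\|^2 .
\]
We first exchange the maximum and the expectation at a cost that involves only the variance of the projected iterates. This variance is always finite. Martingales formed from the iterates are used in a similar way for randomized coordinate methods \citep{AFC22}.

\begin{lemma}\label{lem:exchange}
For every $k\ge1$, Algorithm~\ref{alg} satisfies
$k\,\E\Res_k\le2D^2\,\E L_k+D\sqrt{\E L_k\cdot\E V_k}$.
\end{lemma}
\begin{proof}
Drop the term with $q_t$ in \eqref{eq:id} and apply $\E_t$:
\begin{equation}\label{eq:cond}
 \ip{g(w_t)}{w_t-y}\le\E_tb_t+\frac{L_t}2\left(\|z_t-y\|^2-\E_t\|z_{t+1}-y\|^2\right).
\end{equation}
Both sides are continuous in $y$, so almost surely this holds for all $y\in Q$ at once. With $m_t=\frac{L_t}2(\|z_{t+1}-z_0\|^2-\E_t\|z_{t+1}-z_0\|^2)$ we have
\begin{equation}\label{eq:split}
 \frac{L_t}2\left(\|z_{t+1}-y\|^2-\E_t\|z_{t+1}-y\|^2\right)=m_t+L_t\ip{e_t}{z_0-y}.
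\end{equation}
Let $M_k=\sum_{t<k}L_te_t$. We sum \eqref{eq:cond}, use \eqref{eq:sums}, \eqref{eq:split} and $b_t\le\beta_t$, and maximize over $y$. This gives
\[
 k\Res_k\le\sum_{t<k}\E_t\beta_t+\frac12D^2L_k+\sum_{t<k}m_t+D\|M_k\|.
\]
Since $\E m_t=0$, it follows that $k\,\E\Res_k\le2D^2\E L_k+D\,\E\|M_k\|$. Finally, $L_{t+1}\ge L_t$ implies
\[
 \E_t\frac{\|M_{t+1}\|^2}{L_{t+1}}\le\frac{\E_t\|M_t+L_te_t\|^2}{L_t}=\frac{\|M_t\|^2}{L_t}+L_t\E_t\|e_t\|^2.
\]
Hence $\E[\|M_k\|^2/L_k]\le\E V_k$, and the Cauchy--Schwarz inequality gives $\E\|M_k\|\le\sqrt{\E L_k\cdot\E V_k}$.
\end{proof}

It remains to bound $V_k$ by $L_k$. For $\theta=0$ the method records only the positive part of $b_t$. Monotonicity forces the negative part to be comparably small on average, and \eqref{eq:kappa} then converts the size of $|b_t|$ into a variance bound.

\begin{lemma}\label{lem:V}
For every $k\ge1$, Algorithm~\ref{alg} satisfies $\E V_k\le\min\{k,\,4/\theta,\,7\kappa\}\,D^2\,\E L_k$.
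\end{lemma}
\begin{proof}
The first bound follows from $\|e_t\|\le D$. For the other two, take the deterministic point $y=\E\widehat w_k\in Q$. By monotonicity,
\[
 \E\sum_{t<k}\ip{v_t}{w_t-y}=\E\sum_{t<k}\ip{g(w_t)}{w_t-y}\ge k\ip{g(y)}{\E\widehat w_k-y}=0.
\]
So \eqref{eq:id} and \eqref{eq:sums} give $\E\sum_{t<k}b_t\ge-\frac12D^2\E L_k$, and then
\begin{equation}\label{eq:budget}
 \E\sum_{t<k}(\beta_t-b_t)\le2D^2\,\E L_k .
\end{equation}
We have $\beta_t-b_t\ge\frac\theta2L_td_t^2$. Also $\E_t\|e_t\|^2\le\E_td_t^2$, because $w_t$ is fixed under $\E_t$. This proves the second bound.

Next, $|b_t|\le\beta_t+(\beta_t-b_t)$, so \eqref{eq:sums} and \eqref{eq:budget} give $\E\sum_{t<k}|b_t|\le\frac72D^2\E L_k$. Consider the convex Lipschitz function
\[
 f(\zeta)=\max_{x\in Q}\Big\{\ip{g(w_t)+\zeta}{w_t-x}-\frac{L_t}2\|x-z_t\|^2\Big\}.
\]
For $\zeta=\zeta'_t$ the maximizer is $z_{t+1}$ and the value is $b_t$. Let $\bar z$ be the maximizer for $\zeta=0$. The expression in braces is $L_t$-strongly concave in $x$, so
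\[
 f(\zeta'_t)\ge f(0)+\ip{\zeta'_t}{w_t-\bar z}+\frac{L_t}2\|z_{t+1}-\bar z\|^2.
\]
Both $f$ and $\bar z$ are fixed under $\E_t$. Therefore \eqref{eq:kappa} yields
\[
 L_t\E_t\|e_t\|^2\le L_t\E_t\|z_{t+1}-\bar z\|^2\le2\left(\E_tf(\zeta'_t)-f(0)\right)\le2\kappa\,\E_t|b_t|.
\]
Summation proves the third bound.
\end{proof}

Since $7\cdot16/\sqrt\pi<64$, Lemmas \ref{lem:kappa}--\ref{lem:V} together give the main upper bound.

\begin{theorem}\label{th:upper}
Let $g$ be monotone and let Assumption~\ref{as:1} hold. Then, for every $k\ge1$, Algorithm~\ref{alg} satisfies
\[
 \E\Gap(\widehat w_k)\le\E\Res_k\le\left(2+\min\Big\{\sqrt k,\ \frac2{\sqrt\theta},\ \sqrt{7\kappa}\Big\}\right)\frac{D^2\,\E L_k}k .
\]
For Gaussian noise, $\sqrt{7\kappa}\le8n^{1/4}$. For $\theta=1/2$, the factor in parentheses is less than $5$ for every oracle.
\end{theorem}

\begin{example}[Random scale]
For multivariate Student noise with a fixed number (greater than one) of degrees of freedom, Lemma~\ref{lem:kappa} bounds $\kappa$ independently of $n$. So the original UMP satisfies \eqref{eq:claim} up to a dimension-free constant. The same holds for Gaussian noise if each call averages one or four samples according to a fair coin. Then $\rho\in\{1,1/2\}$ and $\kappa\le6$.
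\end{example}

\subsection{Analysis of the convergence rate}

For $\theta=1/2$, Theorem~\ref{th:upper} turns any estimate of $\E L_k$ into a convergence rate. The noise enters $L_k$ only through its products with feasible displacements. Accordingly, for $\mu,r>0$ define
\[
 \phi_\mu(x,\zeta)=\max_{y\in Q}\left\{|\ip{\zeta}{x-y}|-\mu\|x-y\|^2\right\},\qquad
 \Phi(\mu)=\sup_{x\in Q}\E\phi_\mu(x,\zeta(x)),
\]
and $N(r)=\inf_{\mu>0}\{\mu r^2+\Phi(\mu)\}$.

\begin{lemma}\label{lem:L}
Suppose that $\|g(x)-g(y)\|\le H_\nu\|x-y\|^\nu$ on $Q$ for some $\nu\in[0,1]$. Let $r=D/\sqrt k$. Then, for every $\theta\in[0,1/2]$,
\[
 r^2\,\E L_k\le r^2\,\E L_0+34H_\nu r^{1+\nu}+32N(r).
\]
\end{lemma}
\begin{proof}
Let $\mu=H_\nu r^{\nu-1}+\mu'$ with $\mu'>0$, and let $s=(a_t^2+d_t^2)^{1/2}$. By \eqref{eq:b},
\[
 \beta_t\le\big|\ip{v_t-u_t}{w_t-z_{t+1}}-L_ts^2/4\big|_+.
\]
We split $v_t-u_t$ into three parts and estimate
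\begin{align*}
 \ip{g(w_t)-g(z_t)}{w_t-z_{t+1}}&\le H_\nu s^{1+\nu}\le H_\nu r^{1+\nu}+\mu s^2,\\
 \ip{\zeta'_t}{w_t-z_{t+1}}&\le\phi_\mu(w_t,\zeta'_t)+\mu d_t^2,\\
 \ip{\zeta_t}{z_t-w_t}-\ip{\zeta_t}{z_t-z_{t+1}}&\le2\phi_\mu(z_t,\zeta_t)+\mu a_t^2+2\mu s^2.
\end{align*}
The first line is checked separately for $s\le r$ and $s>r$. The last line uses $\|z_t-z_{t+1}\|^2\le2s^2$. Put $A_t=H_\nu r^{1+\nu}+\phi_\mu(w_t,\zeta'_t)+2\phi_\mu(z_t,\zeta_t)\ge0$. Then $\beta_t\le A_t+|4\mu-L_t/4|_+s^2$. Since $s^2\le2D^2$,
\[
 L_{t+1}\le L_t+2A_t/D^2+16\mu\,\mathbf 1\{L_t<16\mu\}.
\]
Thus $\max\{L_t,32\mu\}$ grows by at most $2A_t/D^2$ in step $t$, and
\[
 r^2\E L_k\le r^2\E L_0+32\mu r^2+2H_\nu r^{1+\nu}+6\Phi(\mu).
\]
It remains to use $\Phi(\mu)\le\Phi(\mu')$ and to minimize over $\mu'$.
\end{proof}

Inserting this estimate in Theorem~\ref{th:upper} gives the rate.

\begin{theorem}\label{th:rate}
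Under the assumptions of Theorem~\ref{th:upper} and Lemma~\ref{lem:L}, Algorithm~\ref{alg} with $\theta=1/2$ satisfies, for every $k\ge1$,
\[
 \E\Res_k\le\frac{170H_\nu D^{1+\nu}}{k^{(1+\nu)/2}}+160\,N\Big(\frac D{\sqrt k}\Big)+\frac{5D^2\,\E L_0}k .
\]
\end{theorem}

If the variance is at most $\sigma^2$, then $\Phi(\mu)\le\sigma^2/(4\mu)$ and $N(D/\sqrt k)\le\sigma D/\sqrt k$. With a small constant $L_0$, this recovers the order of the H\"older rate of \citet{CRSN26} for a known diameter. The noise term can also be much smaller.

\begin{example}[Infinite variance]
Let $\E\|\zeta(x)\|^p\le\sigma_p^p$ for some $p\in(1,2]$. Then $\phi_\mu\le\min\{\|\zeta\|^2/\mu,D\|\zeta\|\}\le\|\zeta\|^p\mu^{1-p}D^{2-p}$. The choice $\mu=\sigma_pk^{1/p}/D$ gives $N(D/\sqrt k)\le2\sigma_pDk^{1/p-1}$. \citet{L25} proved such adaptation for AdaGrad in online convex optimization.
\end{example}

\begin{example}[White noise]
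Let $Q=\{x:\sum_jj^2x_j^2\le1\}$, $D=2$ and $\zeta\sim\mathcal N(0,I_n)$. Treating the first $m$ coordinates separately gives $\Phi(\mu)\le m/(4\mu)+2/\sqrt m$. With $m=\lceil\sqrt k\rceil$ we get $N(D/\sqrt k)\le5k^{-1/4}$ in every dimension, whereas $\sigma D/\sqrt k=2\sqrt{n/k}$.
\end{example}

\subsection{Analysis for symmetric noise}

A bound for a single run needs some condition on the noise, for the reason identified by \citet{BS56}. Let $g\equiv1$ on $[-1,1]$ and $z_0=0$, and let the oracle return $1/p$ with probability $p$ and $0$ otherwise. With probability $(1-p)^{2k}$ we then have $L_k=L_0$ and $\Gap(\widehat w_k)=1$. We show that symmetry of the noise and a bound on the mean operator are enough.

\begin{theorem}\label{th:stop}
In the setting of Theorem~\ref{th:upper}, suppose that $\zeta(x)$ and $-\zeta(x)$ have the same law for each $x$. Run Algorithm~\ref{alg} with $\theta=1/2$ and a constant $L_0\ge\sup_Q\|g\|/D$. Put $j_k=1+\lfloor\log_2(L_k/L_0)\rfloor$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
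\[
 \Res_k\le\frac{34D^2L_k}k\,\ln\frac{3j_k(j_k+1)}\delta\qquad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
We may generate $\zeta'_t$ by drawing the noise and multiplying it by an independent random sign. In this proof, $\E_t$ conditions on everything before that sign, and $e_t,m_t,V_k$ are defined accordingly. Relations \eqref{eq:cond} and \eqref{eq:split} remain valid. The norm $\|e_t\|$ does not depend on the sign, and $\E_tb_t\le\E_t\beta_t-\frac14L_t\|e_t\|^2$.

Let $\gamma_t=\min\{\beta_t,4L_tD^2\}$. In \eqref{eq:cond} we may replace $\E_tb_t$ by $\E_t\gamma_t-\frac14L_t\|e_t\|^2$. This is clear if $\gamma_t=\beta_t$ for both signs. Otherwise $\E_t\gamma_t\ge2L_tD^2$, so the new right-hand side exceeds $L_tD^2$, while the left-hand side is at most $L_0D^2$. With $X_t=(m_t,DL_te_t)\in\R^{1+n}$, summation gives
\begin{equation}\label{eq:path}
 k\Res_k\le\sum_{t<k}\E_t\gamma_t+\frac12D^2L_k-\frac14V_k+\sqrt2\,\Big\|\sum_{t<k}X_t\Big\|.
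\end{equation}
The two possible values of $z_{t+1}$ are $2\|e_t\|$ apart. Hence $|m_t|\le DL_t\|e_t\|$ and $\sum_{t<k}\|X_t\|^2\le2D^2L_kV_k$. The two possible values of $X_t$ are opposite.

Fix $\lambda,\ell>0$ and put $\alpha=1/(4\sqrt2\lambda D^2)$. We follow the argument of \citet{P94}. Convexity of $s\mapsto\cosh\sqrt s$ gives
\[
 \tfrac12\left(\cosh\|x+y\|+\cosh\|x-y\|\right)\le\cosh\|x\|\cosh\|y\|\le e^{\|y\|^2/2}\cosh\|x\|.
\]
Thus $\cosh(\alpha\|\sum_{t<k}X_t\|)\exp(-\frac{\alpha^2}2\sum_{t<k}\|X_t\|^2)$ is a nonnegative supermartingale. By Ville's maximal inequality, outside an event of probability $2e^{-\ell}$,
\[
 \sqrt2\,\Big\|\sum_{t<k}X_t\Big\|\le\frac14V_k+8\lambda D^2\ell\qquad\text{whenever }L_k\le\lambda.
\]
Next, $U_t=\min\{1,\gamma_t/(4\lambda D^2)\}$ lies in $[0,1]$, so $\E_te^{-U_t}\le e^{-\E_tU_t/2}$. Hence $\exp\sum_{t<k}(\frac12\E_tU_t-U_t)$ is also a nonnegative supermartingale. Outside an event of probability $e^{-\ell}$ we get, using \eqref{eq:sums},
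\[
 \sum_{t<k}\E_t\gamma_t\le3D^2L_k+8\lambda D^2\ell\qquad\text{whenever }L_k\le\lambda.
\]
Now \eqref{eq:path} gives $k\Res_k\le\frac72D^2L_k+16\lambda D^2\ell$ whenever $L_k\le\lambda$. Apply this with $\lambda=2^jL_0$ and $\ell=\ln(3j(j+1)/\delta)$ for all $j\ge1$. The failure probabilities add up to at most $\delta$. For $j=j_k$ we have $L_k\le\lambda\le2L_k$ and $2\ell\ge2\ln6>\frac72$, which proves the claim.
\end{proof}

One may therefore stop as soon as the bound of Theorem~\ref{th:stop} falls below the desired accuracy. The test needs no additional oracle calls and no information on the smoothness or the size of the noise.

\section{Lower bounds}\label{sec:lower}

\subsection{Bounded noise in the plane}

Without a margin or a condition on the noise, the factor $\sqrt k$ in Theorem~\ref{th:upper} is attained for $n=2$.

\begin{example}
Identify $\R^2$ with $\mathbb C$. Let $Q=\{|x|\le3\}$, $g(x)=ix$, $z_0=2$, $L_0=|u_0|=2$ and $\theta=0$. The oracle is exact for $|x|\le2$. Elsewhere it returns $s\,ix$, where $s=8/5$ with probability $5/8$ and $s=0$ otherwise.

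If $|z_t|=2$ and $L_t=2$, then $w_t=(1-i/2)z_t$, and $z_{t+1}$ equals $z_t$ or $\frac{3-4i}5z_t$. Thus $|z_{t+1}|=2$, and \eqref{eq:id} with $y=0$ gives $b_t=0$. So $L_k=2$ for all $k$.

On the other hand, $\Gap(x)=3|x|$ and $i\sum_{t<k}w_t=2(z_0-z_k)-iS_k$, where $S_k=\sum_{t<k}(s_t-1)w_t$. This martingale has bounded increments and $\E|S_k|^2=3k$. Hence $\E|S_k|^4=O(k^2)$, and H\"older's inequality gives $\E|S_k|\ge(\E|S_k|^2)^{3/2}(\E|S_k|^4)^{-1/2}=\Omega(\sqrt k)$. Therefore $\E\Gap(\widehat w_k)=\Omega(k^{-1/2})$, while $D^2L_k/k=O(1/k)$.
\end{example}

\subsection{A bilinear game with Gaussian noise}

We now turn to a standard instance. Let $n$ be even and let $J(x',x'')=(x'',-x')$ be the operator of the game $\min_{x'}\max_{x''}\ip{x'}{x''}$. Thus $J^\top=-J$ and $J^2=-I$. Consider
\begin{equation}\label{eq:inst}
 g(x,\xi)=Jx+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}nI\Big),\qquad Q=\{\|x\|\le R\},
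\end{equation}
with $\sigma=4$, $R=36\sigma$ and $D=2R$. Below, $C$ and $c$ denote positive absolute constants, which we do not optimize.

On this instance the extragradient step pulls $z_t$ inward and the noise pushes it outward. This is the known reason why the iterates of stochastic extragradient need not converge \citep{HIMM20}. The balance equation registers only the difference of the two effects. Once $\|z_t\|$ has reached its equilibrium value, the difference is smaller than either effect by a factor of order $\sqrt n$. The next lemma makes this precise.

\begin{lemma}\label{lem:blind}
Run Algorithm~\ref{alg} on \eqref{eq:inst} from any $z_0\in Q$ with a constant $L_0\ge2$. Put $\tau=n^{-1/2}$. Then $\E L_k^2\le2L_0^2+Ck(\tau+\theta)$ for all $k$.
\end{lemma}
\begin{proof}
Let $\varphi(x)=\int_0^{|x|_+}\min\{1,s/\tau\}\,ds$. This function is convex and nondecreasing, its derivative is $1/\tau$-Lipschitz, and $|x|_+-\tau\le\varphi(x)\le|x|_+$. Define
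\[
 x_t=\sigma^2\,\frac{L_t^2+1}{L_t^2-1}-\|z_t\|^2,\qquad \varphi_t=\varphi(x_t)\in\Big[0,\frac53\sigma^2\Big].
\]
In Steps 1--3 we condition on the first $t$ iterations, drop the index $t$ where possible, and write $h=1/L\le1/2$.

\emph{Step 1: the step without projections.} For a Gaussian vector $W\sim\mathcal N(m,s^2I/n)$,
\begin{equation}\label{eq:chi}
 \E\|W\|^2=\|m\|^2+s^2,\qquad\Var\|W\|^2=(4\|m\|^2s^2+2s^4)/n.
\end{equation}
By Chebyshev's inequality, for $\lambda\ge2$ the event $\mathcal E(\lambda)=\{\|\zeta\|,\|\zeta'\|\le\lambda\sigma\}$ fails with probability at most $8/(n\lambda^4)$. Without projections, the step would produce
\[
 \widetilde w=(I-hJ)z-h\zeta,\qquad \widetilde z=\big((1-h^2)I-hJ\big)z+h^2J\zeta-h\zeta'.
\]
If $\|z\|\le R/2$ and $\mathcal E(L)$ occurs, then $\|\widetilde w\|\le\sqrt5R/4+\sigma<R$ and $\|\widetilde z\|\le R/2+3\sigma/2<R$. In that case $w=\widetilde w$ and $z_{t+1}=\widetilde z$. In all cases $w=\eta\widetilde w$ with $\eta\in(0,1]$.

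\emph{Step 2: the growth of $L$.} Nonexpansiveness of $P$ gives $Ld\le\|v-u\|$. Together with \eqref{eq:b}, this yields
\begin{equation}\label{eq:B}
 B:=2L\beta\le\big|\|v-u\|^2-L^2a^2\big|_++\theta\|v-u\|^2.
\end{equation}
Suppose that $\mathcal E(2)$ occurs. If $\|z\|\le R/2$, then $\|v-u\|^2-L^2a^2$ equals
\[
 Y:=\|hz+\zeta'-(I+hJ)\zeta\|^2-\|Jz+\zeta\|^2.
\]
By \eqref{eq:chi}, $\E Y=(1+h^2)\sigma^2-(1-h^2)\|z\|^2=(1-h^2)x_t$ and $\Var Y\le C\tau^2$.

If instead $\|z\|>R/2$, then $\|\widetilde w\|\le2R$ on $\mathcal E(2)$, so $\eta\ge1/2$. Since $z\perp Jz$,
\[
 a\|z\|\ge\ip{z-w}{Jz}=\eta h\ip{Jz+\zeta}{Jz}\ge\tfrac h2\|z\|(\|z\|-2\sigma).
\]
Thus $La\ge8\sigma$, and $\|v-u\|\le a+4\sigma\le La$. So the first term in \eqref{eq:B} vanishes.

It follows that, for every $z$ and every outcome,
\[
 B\le|x_t|_++Z,\qquad Z:=|Y-\E Y|+\left(\theta+\mathbf 1_{\mathcal E(2)^c}\right)\|v-u\|^2.
\]
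We have $\|v-u\|\le D+\|\zeta\|+\|\zeta'\|$, so $\E\|v-u\|^8\le C$. The Cauchy--Schwarz inequality then gives $\E Z+\E Z^2\le C(\tau+\theta)$. The update rule implies $L_{t+1}^2-L^2\le2B/D^2+B^2/(L^2D^4)$. Using $B^2\le2|x_t|_+^2+2Z^2$ and $2|x_t|_+\le L^2D^2$, we obtain
\begin{equation}\label{eq:growth}
 \E L_{t+1}^2-L_t^2\le\frac3{D^2}\varphi_t+C(\tau+\theta).
\end{equation}

\emph{Step 3: the approach to equilibrium.} Let $\|z\|\le R/2$ and put $\widetilde x=x_t+\|z\|^2-\|\widetilde z\|^2$. Since $L_{t+1}\ge L$, we have $x_{t+1}\le\widetilde x$ on $\mathcal E(L)$. By \eqref{eq:chi},
\[
 \E\|\widetilde z\|^2=(1-h^2+h^4)\|z\|^2+h^2(1+h^2)\sigma^2.
\]
Hence $\E\widetilde x=(1-h^2+h^4)x_t$, and $\Var\widetilde x\le Ch^2\tau^2$. Smoothness and convexity of $\varphi$, with $\varphi(0)=0$, give
\[
 \E\varphi(\widetilde x)\le\varphi(\E\widetilde x)+\frac{\Var\widetilde x}{2\tau}\le\Big(1-\frac34h^2\Big)\varphi_t+Ch^2\tau.
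\]
Now let $\|z\|>R/2$. On $\mathcal E(L)$, the component of $z-hv=z-\eta hJ\widetilde w-h\zeta'$ along $z$ is at least $(1-h^2)\|z\|-3\sigma/2\ge12\sigma$. So $\|z_{t+1}\|\ge12\sigma$ and $\varphi_{t+1}=0$.

In both cases the complement of $\mathcal E(L)$ contributes at most $Ch^4/n$ to $\E\varphi_{t+1}$. Therefore
\begin{equation}\label{eq:relax}
 \tfrac34\varphi_t\le L_t^2(\varphi_t-\E\varphi_{t+1})+C\tau.
\end{equation}

\emph{Step 4: summation.} We now take full expectations, which are finite by \eqref{eq:growth}. Summation by parts gives $\sum_{t<k}L_t^2(\varphi_t-\varphi_{t+1})\le\frac53\sigma^2L_k^2$. So \eqref{eq:relax} implies $\sum_{t<k}\E\varphi_t\le\frac{20}9\sigma^2\E L_k^2+Ck\tau$. Inserting this in the sum of \eqref{eq:growth}, we get
\[
 \E L_k^2\le L_0^2+\frac{20\sigma^2}{3D^2}\,\E L_k^2+Ck(\tau+\theta).
\]
The coefficient $20\sigma^2/(3D^2)$ is less than $1/2$, and the lemma follows.
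\end{proof}

The averaged iterate, however, still carries the full noise. This gives the converse of Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
Run Algorithm~\ref{alg} on \eqref{eq:inst} with $z_0=0$ and $L_0=\|u_0\|$. There is an absolute constant $c>0$ such that, for all even $n$, all $k\ge1$ and all $\theta\in[0,1/2]$,
\[
 \E\Gap(\widehat w_k)\ge\left(c\min\Big\{\sqrt k,\ \frac1{\sqrt\theta},\ n^{1/4}\Big\}-\frac52\right)\frac{D^2\,\E L_k}k .
\]
\end{theorem}
\begin{proof}
Denote the minimum by $K$. We have $\E L_1\le C$ and, by \eqref{eq:chi}, $\mathbb P(L_1<2)\le\mathbb P(\|\zeta_0\|<\sigma/2)\le4/n$. Conditionally on the first iteration, the rest of the run starts from fixed $(z_1,L_1)$. If $L_1\ge2$, we apply Lemma~\ref{lem:blind}. Otherwise we apply Lemma~\ref{lem:L} with $H_1=1$ and $N(r)\le\sigma r$, which bounds the conditional mean of $L_k$ by $C\sqrt k$. Together,
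\begin{equation}\label{eq:Lsmall}
 \E L_k\le C\left(1+\sqrt{k(\tau+\theta)}+\sqrt k/n\right)\le C\sqrt k/K.
\end{equation}

On this instance $\Gap(x)=R\|x\|$. The definition of $q_t$ gives
\[
 kJ\widehat w_k=\sum_{t<k}L_t(z_t-z_{t+1})-\sum_{t<k}q_t-\sum_{t<k}\zeta'_t.
\]
By summation by parts, the first sum has norm at most $2RL_k$. For the second, note that $\ip{q_t}{z_{t+1}}=R\|q_t\|$ and $\E\ip{v_t}{w_t}=0$. So \eqref{eq:id} with $y=0$ and \eqref{eq:sums} give $R\,\E\sum_{t<k}\|q_t\|\le2D^2\E L_k$. The third sum has law $\mathcal N(0,k\sigma^2I/n)$. Its expected norm is at least $\sigma\sqrt{2k/\pi}$, because $\|x\|\ge\|x\|_1/\sqrt n$. Hence
\[
 k\,\E\Gap(\widehat w_k)\ge R\sigma\sqrt{2k/\pi}-\tfrac52D^2\,\E L_k.
\]
By \eqref{eq:Lsmall}, the first term is at least $cKD^2\E L_k$.
\end{proof}

For $\theta=0$, Theorem~\ref{th:lower} applies to UMP with its original initialization and disproves \eqref{eq:claim}. It does not contradict the order of the rate stated for UMP. Indeed, under bounded variance, \eqref{eq:sums} and \eqref{eq:id} give $\E\Res_k\le2D^2\E L_k/k+\sigma D/\sqrt k$ by the usual argument, and Lemma~\ref{lem:L} bounds the first term. The theorem shows that, without a margin, the second term cannot be dropped.

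\section{Conclusion}\label{sec:concl}

We determined how far the step parameter of a universal mirror proximal method can understate its error. Under Gaussian noise, the worst-case value of
\[
 \frac{\E\Gap(\widehat w_k)}{D^2\,\E L_k/k}
 \qquad\text{is}\qquad
 \min\left\{\sqrt k,\ \theta^{-1/2},\ n^{1/4}\right\},
\]
up to absolute additive and multiplicative constants. Over all unbiased oracles and all dimensions, the last entry disappears. A constant margin therefore makes $L_k$ a valid error estimate in expectation, and it preserves the universal rate.

Two questions remain open. The first is the worst-case factor for UMP in a fixed dimension when the noise does not depend on the query point but is otherwise arbitrary. The second is the extension to Bregman divergences, since Lemma~\ref{lem:exchange} uses the Euclidean identity \eqref{eq:split}.

\begin{thebibliography}{99}
\small
\bibitem[Alacaoglu et~al.(2022a)]{ACW22} A.~Alacaoglu, V.~Cevher, S.~J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684, 2022.
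\bibitem[Alacaoglu et~al.(2022b)]{AFC22} A.~Alacaoglu, O.~Fercoq, V.~Cevher. On the convergence of stochastic primal-dual hybrid gradient. \emph{SIAM J. Optim.} 32, 2022.
\bibitem[Bach and Levy(2019)]{BL19} F.~Bach, K.~Y. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. \emph{COLT}, 2019.
\bibitem[Bahadur and Savage(1956)]{BS56} R.~R. Bahadur, L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem[Chakraborty et~al.(2026)]{CRSN26} A.~Chakraborty, A.~Rodomanov, S.~U. Stich, A.~Nedi\'c. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407, 2026.
\bibitem[Facchinei and Pang(2003)]{FP03} F.~Facchinei, J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem[Hsieh et~al.(2020)]{HIMM20} Y.-G. Hsieh, F.~Iutzeler, J.~Malick, P.~Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. \emph{NeurIPS}, 2020.
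\bibitem[Juditsky et~al.(2011)]{JNT11} A.~Juditsky, A.~Nemirovski, C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems} 1, 2011.
\bibitem[Klimza et~al.(2024)]{KGSA24} A.~Klimza, A.~Gasnikov, F.~Stonyakin, M.~Alkousa. Universal methods for variational inequalities: deterministic and stochastic cases. arXiv:2407.17519, 2024.
\bibitem[Korpelevich(1976)]{K76} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.
\bibitem[Lan et~al.(2012)]{LNS12} G.~Lan, A.~Nemirovski, A.~Shapiro. Validation analysis of mirror descent stochastic approximation method. \emph{Math. Program.} 134, 2012.
\bibitem[Liu(2025)]{L25} Z.~Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv preprint, 2025.
\bibitem[Mak et~al.(1999)]{MMW99} W.-K. Mak, D.~P. Morton, R.~K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24, 1999.
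\bibitem[Nemirovski(2004)]{N04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem[Nemirovski et~al.(2009)]{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.
\bibitem[Nemirovski et~al.(2010)]{NOR10} A.~Nemirovski, S.~Onn, U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
\bibitem[Nesterov(2015)]{N15} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152, 2015.
\bibitem[Pinelis(1994)]{P94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
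\bibitem[Rodomanov et~al.(2024)]{R24} A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos, V.~Cevher. Universal gradient methods for stochastic convex optimization. \emph{ICML}, 2024.
\bibitem[Stonyakin et~al.(2022)]{S22} F.~Stonyakin, A.~Gasnikov, P.~Dvurechensky, A.~Titov, M.~Alkousa. Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. \emph{J. Optim. Theory Appl.} 194, 2022.
\end{thebibliography}

\end{document}
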